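# A SHORT PROOF OF THE SURE SCREENING THEOREM FOR RANK CANONICAL CORRELATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Multi-response rank canonical correlation screening (mRCC) orders predictors by a canonical correlation built from Spearman's or Kendall's coefficient. He, Zhou and Zou (2021) proved a uniform deviation bound and the sure screening property for this method. Both results assume independent and identically distributed observations and a lower bound on the smallest eigenvalue of the rank correlation matrix of the responses. The second also assumes a gap in the marginal signals. We give a short proof of their theorem under the same conditions. The sample and population statistics are written as maxima over one fixed ellipsoid and compared pointwise, so no perturbation bound for an eigenvalue or an inverse matrix is needed. The two coefficients are treated together, and the only concentration result quoted is the bounded differences inequality. The argument also gives explicit constants, applies to every sample size $n\ge2$, and reduces the factor $q^4$ in the deviation level to $q^2$, where $q$ is the number of responses.

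*Key words and phrases:* Bounded differences, canonical correlation, multi-response data, rank correlation, sure screening property.

## 1. Introduction

Many studies record several outcomes together with a very large number of candidate predictors. In cancer genomics, for example, DNA copy numbers at many loci are related to the expression levels of many genes. Fan and Lv (2008) proposed discarding most predictors by a marginal statistic before fitting a model. Such a step is justified by the sure screening property, which says that all relevant predictors survive with high probability.

This property has been established for many marginal statistics. Fan, Feng and Song (2011) used spline regressions, Li et al. (2012) used Kendall's $\tau$, and Li, Zhong and Zhu (2012) used the distance correlation. For a single response, Kong et al. (2017) ranked canonical correlations with small groups of predictors, and He et al. (2018) gave a rank-based version for elliptical copula models. For multiple responses, He, Zhou and Zou (2021) introduced mRCC. Their main result, Theorem 1 of that paper, gives an exponential deviation bound and the sure screening property under an eigenvalue condition and a signal condition, with no moment assumptions.

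The original proof is the only one known to us. It regards the statistic as a quadratic form in an inverse sample matrix and expands the error into three terms, each with its own union bound. A separate lemma controls the norm of the random inverse, using eigenvalue perturbation arguments from Fan, Feng and Song (2011). Spearman's coefficient is split into two U-statistics whose tails are bounded separately, and the Kendall case is left to an analogous argument.

Our aim is to prove the whole theorem without these steps. We return to the definition of a canonical correlation as a maximum (Hotelling (1936)), and normalize the direction by the *population* matrix in both the population and the sample problem. The two maxima then run over the same ellipsoid. On a single event, the two objective functions are uniformly close there, by an inequality involving three real numbers. This comparison replaces both the three-term expansion and the lemma on the inverse, and it yields a sharper bound.

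The ingredients are not new. Bounding linear and quadratic forms by the largest entrywise error and the $\ell_1$-norm, and then comparing optimal values, is the device used for portfolios by Fan, Zhang and Yu (2012). The quadratic bound also appears in van de Geer and Bühlmann (2009). Xue and Zou (2012, Lemma 1) applied the bounded differences inequality to Spearman's coefficient, whose sign representation and mean are in Hoeffding (1948). Our contribution is to show that these elementary tools suffice for the mRCC theorem.

Section 2 defines the statistics and writes them as maxima. Section 3 states the theorem and a sharper form of it. The proofs are completed in the Appendix.

**Notation.** The data are $n\ge2$ independent copies of $(X_1,\ldots,X_p,Y_1,\ldots,Y_q)$, whose distribution is arbitrary. The letters $U$ and $V$ stand for any two coordinates of this vector, possibly the same, and $U_i,V_i$ are their values in the $i$th observation. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$-norms, and set $\operatorname{sgn}(0)=0$.

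## 2. Rank Canonical Correlation Screening

### 2.1. Rank correlation

Put $S_{ijl}=\operatorname{sgn}(U_i-U_j)\operatorname{sgn}(V_i-V_l)$. The sample Spearman and Kendall coefficients are

$$
\widehat r_s(U,V)=\frac{3}{n(n^2-1)}\sum_{i,j,l=1}^nS_{ijl},\qquad
\widehat\tau(U,V)=\frac1{n(n-1)}\sum_{i,j=1}^nS_{ijj},\tag{2.1}
$$

and their population versions are $r_s(U,V)=3E(S_{123})$ and $\tau(U,V)=E(S_{122})$. The first formula is the usual one, because $\sum_j\operatorname{sgn}(U_i-U_j)=2R_i-n-1$, where $R_i$ is the (mid)rank of $U_i$. From now on, $\theta$ denotes either $r_s$ or $\tau$, and $\widehat\theta$ denotes its sample version.

Both population coefficients are inner products:

$$
\theta(U,V)=E(\phi_U\phi_V),\qquad E(\phi_U^2)\le1.\tag{2.2}
$$

For $\tau$, take $\phi_U=\operatorname{sgn}(U_1-U_2)$. For $r_s$, take $\phi_U=\sqrt3\,E\{\operatorname{sgn}(U_1-U_2)\mid U_1\}$, and obtain the identity by conditioning on the first observation. With $V=U$, it gives $E(\phi_U^2)=E(S_{123}+S_{231}+S_{312})$. This sum of three terms is zero if $U_1=U_2=U_3$ and one otherwise, which proves the inequality. In particular, $|\theta(U,V)|\le1$.

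### 2.2. Canonical correlation as a maximum

Let $\boldsymbol\theta_k=(\theta(X_k,Y_1),\ldots,\theta(X_k,Y_q))^{\mathrm T}$ and $\boldsymbol\Sigma=(\theta(Y_j,Y_l))_{q\times q}$, with sample versions $\widehat{\boldsymbol\theta}_k$ and $\widehat{\boldsymbol\Sigma}$. Suppose that $\boldsymbol\Sigma$ is positive definite. The population statistic, the sample statistic, and the set selected at threshold $t$ are

$$
\omega_k=\boldsymbol\theta_k^{\mathrm T}\boldsymbol\Sigma^{-1}\boldsymbol\theta_k,\qquad
\widehat\omega_k=\widehat{\boldsymbol\theta}_k^{\mathrm T}\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\theta}_k,\qquad
\widehat{\mathcal A}_t=\{1\le k\le p:\widehat\omega_k\ge t\}.
$$

He, Zhou and Zou (2021) call the method mRCC1 when $\theta=r_s$ and mRCC2 when $\theta=\tau$. All our probability bounds for it count a singular $\widehat{\boldsymbol\Sigma}$ as a failure.

For a positive definite $\mathbf M$, the Cauchy–Schwarz inequality gives $\mathbf a^{\mathrm T}\mathbf M^{-1}\mathbf a=\max_{\mathbf b\ne\mathbf 0}(\mathbf b^{\mathrm T}\mathbf a)^2/(\mathbf b^{\mathrm T}\mathbf M\mathbf b)$. The ratio does not depend on the scale of $\mathbf b$. Whatever $\mathbf M$ is, we may therefore restrict $\mathbf b$ to the ellipsoid $\mathcal B=\{\mathbf b:\mathbf b^{\mathrm T}\boldsymbol\Sigma\mathbf b=1\}$. Thus

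$$
\omega_k=\max_{\mathbf b\in\mathcal B}\,(\mathbf b^{\mathrm T}\boldsymbol\theta_k)^2,\qquad
\widehat\omega_k=\max_{\mathbf b\in\mathcal B}\frac{(\mathbf b^{\mathrm T}\widehat{\boldsymbol\theta}_k)^2}{\mathbf b^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf b},\tag{2.3}
$$

where the second formula holds whenever $\widehat{\boldsymbol\Sigma}$ is positive definite. By (2.2), for $\mathbf b\in\mathcal B$,

$$
(\mathbf b^{\mathrm T}\boldsymbol\theta_k)^2=\Big\{E\Big(\phi_{X_k}\sum_{j}b_j\phi_{Y_j}\Big)\Big\}^2\le E(\phi_{X_k}^2)\,\mathbf b^{\mathrm T}\boldsymbol\Sigma\mathbf b\le1.\tag{2.4}
$$

Hence $0\le\omega_k\le1$.

**Remark 1.** The statistics (2.1) are those analyzed in the Appendix of He, Zhou and Zou (2021), and ties are allowed. The factor 3 in $r_s$ is missing from the formula in their Section 4. This is a misprint: their Appendix takes $r_s$ to be the mean of a kernel that includes the factor, and without it $\widehat r_s$ would converge to $3r_s$.

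**Remark 2.** With ties, one might instead compute Spearman's coefficient as the Pearson correlation of the midranks. The rescaling of the responses then cancels, and $\widehat\omega_k$ is divided by $\widehat r_s(X_k,X_k)$. This number equals one if $X_k$ has no ties, and is smaller otherwise. Under that convention, the sure screening bounds below therefore remain valid, and so do the deviation bounds if the predictors are continuous.

## 3. The Sure Screening Property

Let $\mathcal A\subset\{1,\ldots,p\}$ be the set of true predictors, and let $s=|\mathcal A|$. Fix $0<\kappa<1/2$. Two conditions are used.

(C1) $\lambda_{\min}(\boldsymbol\Sigma)\ge c_0q^{-1}$ for some $c_0>0$.

(C2) Some set $\widetilde{\mathcal A}$ with $\mathcal A\subset\widetilde{\mathcal A}\subset\{1,\ldots,p\}$ satisfies

$$
\delta_{\widetilde{\mathcal A}}=q^{-4}n^{\kappa}\Big\{\min_{k\in\widetilde{\mathcal A}}\omega_k-\max_{k\notin\widetilde{\mathcal A}}\omega_k\Big\}>0,
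$$

where an empty maximum is read as zero.

For $\theta=r_s$, these are Conditions (C1) and (C2) of He, Zhou and Zou (2021). For $\theta=\tau$, they are their (C1′) and (C2′). We have dropped their additional requirement $|\widetilde{\mathcal A}|\le|\widehat{\mathcal A}_{t_n}|$, which is not needed.

**Theorem 1.** *Let $\theta$ be $r_s$ or $\tau$, let $n\ge2$, and assume* (C1). *Put $c_3=c_0^2/16200$.*

1. *For any $c_2>0$, with $c_5=c_3c_2^2$,*

$$
\Pr\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge c_2q^4n^{-\kappa}\Big)
\le p\big\{6q^2\exp(-c_3nq^{-4})+(2q^2+4q)\exp(-c_5n^{1-2\kappa})\big\}.
$$

2. *Assume also* (C2), *and let $t_n=c_1q^4n^{-\kappa}$ with $c_1\le\delta_{\widetilde{\mathcal A}}/2$. Then, with $c_5=c_3\delta_{\widetilde{\mathcal A}}^2/4$,*

$$
\Pr\big(\mathcal A\subset\widehat{\mathcal A}_{t_n}\big)
\ge1-p\big\{6q^2\exp(-c_3nq^{-4})+(2q^2+4q)\exp(-c_5n^{1-2\kappa})\big\}.
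$$

For mRCC2, this is Theorem 1 of He, Zhou and Zou (2021) with explicit constants. For mRCC1, their failure probabilities contain the further positive terms $6pq^2\exp(-c_4n^3q^{-4})$ and $p(2q^2+4q)\exp(-c_6n^{3-2\kappa})$, and they require $n>\max\{Cq^2,6^{1/(1-\kappa)}\}$. Their statement thus follows for every choice of positive $c_4$, $c_6$, and $C$.

The same proof gives the following sharper result at no extra cost.

**Theorem 2.** *Let $\theta$ be $r_s$ or $\tau$, let $n\ge2$, and assume* (C1). *With $c_3$ as above, for every $0<t\le1$,*

$$
\Pr\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge t\Big)\le p(q^2+3q)\exp(-c_3nq^{-4}t^2).\tag{3.1}
$$

*If, in addition, $s\ge1$ and $\min_{k\in\mathcal A}\omega_k\ge2t$, then*

$$
\Pr\big(\mathcal A\subset\widehat{\mathcal A}_t\big)\ge1-s(q^2+3q)\exp(-c_3nq^{-4}t^2).\tag{3.2}
$$

Taking $t=\min\{1,c_2q^2n^{-\kappa}\}$ in (3.1) shows that the first part of Theorem 1 holds at the smaller level $c_2q^2n^{-\kappa}$, with the same right-hand side.

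The bound (3.2) does not involve $p$, and it allows more responses. Because $\omega_k\le1$, Condition (C2) with $\delta_{\widetilde{\mathcal A}}$ bounded away from zero forces $q=O(n^{\kappa/4})$. In contrast, when $c_0$ and $t$ are fixed and the true signals are at least $2t$, (3.2) gives sure screening whenever $q^4\log(2sq)=o(n)$.

## Appendix

**Lemma 1** (Bounded differences inequality, McDiarmid (1989))**.** *Let $T$ be a real measurable function of $n$ independent random vectors. Suppose that changing any one of them changes $T$ by at most $d>0$. Then, for $u>0$,*

$$
\Pr(|T-ET|\ge u)\le2\exp\Big(-\frac{2u^2}{nd^2}\Big).
$$

**Lemma 2.** *For $\theta=r_s$ or $\tau$, any $n\ge2$, and any $\epsilon>0$,*

$$
\Pr\big(|\widehat\theta(U,V)-\theta(U,V)|>\epsilon\big)\le2\exp(-n\epsilon^2/648).
$$

**Proof of Lemma 2.** We may assume $\epsilon\ge12/n$, since otherwise the bound exceeds one. Discard the terms of (2.1) with $j=i$ or $l=i$, which vanish. Counting the others gives

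$$
E\widehat\tau=\tau,\qquad E\widehat r_s=\frac{(n-2)r_s+3\tau}{n+1}.
$$

Hence $|E\widehat\theta-\theta|\le6/n\le\epsilon/2$.

A given observation enters at most $3(n-1)^2$ terms of $\widehat r_s$ and $2(n-1)$ terms of $\widehat\tau$, and each $S_{ijl}$ lies in $[-1,1]$. Changing that observation therefore changes $\widehat\theta$ by at most $18/n$. Apply Lemma 1 with $d=18/n$ and $u=\epsilon/2$. $\square$

**Proof of Theorem 1.** We first prove (3.1). Fix $0<t\le1$, and put $\eta=t/5$ and $\epsilon=c_0q^{-2}\eta$. Let $\Gamma$ be the event that every entry of $\widehat{\boldsymbol\theta}_1,\ldots,\widehat{\boldsymbol\theta}_p$ and $\widehat{\boldsymbol\Sigma}$ is within $\epsilon$ of its population value. By the symmetry of $\widehat{\boldsymbol\Sigma}$, there are $pq+q(q+1)/2\le p(q^2+3q)/2$ entries to control. Lemma 2 gives

$$
\Pr(\Gamma^c)\le p(q^2+3q)\exp(-c_3nq^{-4}t^2).
$$

Let $\mathbf b\in\mathcal B$. Because the entries of $\boldsymbol\Sigma$ lie in $[-1,1]$ and (C1) holds,

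$$
1=\mathbf b^{\mathrm T}\boldsymbol\Sigma\mathbf b\le\|\mathbf b\|_1^2\le q\|\mathbf b\|^2\le q^2/c_0.
$$

Thus $\epsilon\|\mathbf b\|_1\le\epsilon\|\mathbf b\|_1^2\le\eta$. For any $k$, write $x=\mathbf b^{\mathrm T}\boldsymbol\theta_k$, $\widehat x=\mathbf b^{\mathrm T}\widehat{\boldsymbol\theta}_k$, and $\widehat y=\mathbf b^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf b$. Then $|x|\le1$ by (2.4), and on $\Gamma$,

$$
|\widehat x-x|\le\epsilon\|\mathbf b\|_1\le\eta,\qquad|\widehat y-1|\le\epsilon\|\mathbf b\|_1^2\le\eta.
$$

Since $\eta\le1/5$, we have $\widehat y>0$ for all $\mathbf b\in\mathcal B$, so $\widehat{\boldsymbol\Sigma}$ is positive definite. Moreover,

$$
\Big|\frac{\widehat x^2}{\widehat y}-x^2\Big|
\le\frac{|\widehat x^2-x^2|+x^2|1-\widehat y|}{\widehat y}
\le\frac{\eta(2+\eta)+\eta}{1-\eta}\le4\eta.
$$

The two functions maximized in (2.3) differ by at most $4\eta$ on $\mathcal B$, and hence so do their maxima. Therefore $\max_k|\widehat\omega_k-\omega_k|\le4\eta<t$ on $\Gamma$, which proves (3.1).

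For the first part, apply (3.1) with $t=\min\{1,c_2q^4n^{-\kappa}\}$. If $t=1$, its right-hand side is at most $6pq^2\exp(-c_3nq^{-4})$. Otherwise $nq^{-4}t^2\ge c_2^2n^{1-2\kappa}$, and its right-hand side is at most $p(2q^2+4q)\exp(-c_5n^{1-2\kappa})$.

For the second part, recall that every $\omega_k$ is nonnegative. Hence (C2) gives $\omega_k\ge\delta_{\widetilde{\mathcal A}}q^4n^{-\kappa}$ for $k\in\mathcal A$. Apply the first part with $c_2=\delta_{\widetilde{\mathcal A}}/2$. Outside its exceptional event, every $k\in\mathcal A$ satisfies $\widehat\omega_k>\delta_{\widetilde{\mathcal A}}q^4n^{-\kappa}/2\ge t_n$. $\square$

**Proof of Theorem 2.** Inequality (3.1) was proved above. Since $\widehat\omega_k$ involves no predictor other than $X_k$, we may apply (3.1) to the $s$ predictors in $\mathcal A$ alone. Outside the exceptional event, $\widehat\omega_k>\omega_k-t\ge t$ for all $k\in\mathcal A$, which gives (3.2). $\square$
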